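# Elliptic solution operators can be learned with one least-squares fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boullé, Halikias, and Townsend proved that the solution operator of a 3D uniformly elliptic PDE can be recovered to accuracy $\epsilon$ from roughly $\log(1/\epsilon)^5$ input-output pairs, with failure probability at most $e^{-\log(1/\epsilon)^3}$. We give a short proof of a stronger statement: $\mathcal O(\log(1/\epsilon)^3)$ independent Gaussian forcing terms suffice. The algorithm fits a sparse matrix that maps the solutions back to the forcing terms, and then inverts it. It works on a single grid. Beyond the weak formulation of the PDE, the proof uses only the Poincaré inequality on a cube and the standard bound on the singular values of a Gaussian matrix.

*operator learning | sample complexity | sparse approximate inverses | sketching*

When the equations governing a physical system are unknown, one can still force the system and record its response. Experiments are costly, so it matters how many are needed to predict the response to every other forcing term. For elliptic partial differential equations (PDEs), a number polylogarithmic in the accuracy is known to be enough. The proofs known to us reconstruct the solution operator one length scale at a time, and must control the errors that each scale passes to the next. Here we show that one scale suffices.

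The unknown equation is posed on a bounded domain $\Omega\subset\mathbb R^3$ and reads

$$-\nabla\cdot(A(x)\nabla u)=f\quad\text{in }\Omega,\qquad u|_{\partial\Omega}=0. \tag{1}$$

The matrix $A(x)$ is measurable, symmetric, and uniformly elliptic, meaning that its eigenvalues lie in $[\Lambda^{-1},\Lambda]$ for some $\Lambda\ge1$. An algorithm chooses forcing terms $f_1,\dots,f_N$ and receives the solutions $u_1,\dots,u_N$. It must then approximate the solution operator $\mathscr F:f\mapsto u$ in the operator norm $\|\cdot\|_2$ on $L^2(\Omega)$.

Boullé and Townsend [1] obtained a bound on $N$ that is algebraic in $1/\epsilon$. Boullé, Halikias, and Townsend [2, Thm. 1] then showed that, on Lipschitz domains, an error of $\epsilon\|\mathscr F\|_{\rm HS}$ is attained with probability at least $1-e^{-\log(1/\epsilon)^3}$ from

$$N=\mathcal O\big(\log(1/\epsilon)^5\,[\log\log(1/\epsilon)+\log(1/\Gamma_\epsilon)]^4\big) \tag{2}$$

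pairs. Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $0<\Gamma_\epsilon\le1$ is a quality factor of the random inputs. Their proof combines pointwise bounds [3] and low-rank approximations [4] of Green's functions with a perturbed randomized singular value decomposition, graph coloring, and a stability analysis of peeling [5].

Schäfer and Owhadi [6] need only $\mathcal O(\log(1/\epsilon)^4)$ deterministic inputs. Their argument rests on the near-sparsity of Cholesky factors in a multiresolution basis [7], a coloring of supernodes, and a bound on error propagation through block elimination. For pseudo-differential operators, Chen and Sanz-Alonso [8] obtain super-algebraic convergence from noiseless Gaussian data by multiscale wavelet regression.

We prove the following theorem without any of these tools.

**Theorem 1.** *Let $\mathscr F$ be the solution operator of Eq. (1). For all sufficiently small $\epsilon>0$, a randomized algorithm using $\mathcal O(\log(1/\epsilon)^3)$ input-output pairs returns a finite-rank operator $\tilde{\mathscr F}$ such that*

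$$\|\mathscr F-\tilde{\mathscr F}\|_2\le\epsilon\|\mathscr F\|_2\le\epsilon\|\mathscr F\|_{\rm HS}$$

*with probability at least $1-e^{-\log(1/\epsilon)^3}$. The forcing terms are independent samples of one Gaussian process.*

Theorem 1 contains the main theorem of [2], since its sample size is below Eq. (2) for every value of $\Gamma_\epsilon$. It requires no regularity of $\partial\Omega$. All forcing terms are drawn in advance, whereas [2] alternates masked Gaussian samples with inputs computed from earlier outputs. Our Gaussian process is white noise averaged over the cells of a grid, and Remark 6 treats other covariance kernels. The algorithm uses an upper bound on $\Lambda$, just as that of [2] uses constants that depend on the PDE. Remark 7 removes this requirement.

The idea is to learn the inverse of $\mathscr F$, which is a local operator. Averaging $\mathscr F$ over a grid of width $h$ and adding $h^2I$ gives a matrix $M$ that represents $\mathscr F$ up to $\mathcal O(h)$. One integration by parts shows that $M^{-1}$ decays exponentially away from the diagonal, so each of its rows has only $\mathcal O(\log(1/\epsilon)^3)$ entries that matter. We cannot query $M^{-1}$, but a training pair $(x,Mx)$ read backwards is a training pair for $M^{-1}$. It supplies one linear equation for every row at once. Least squares therefore recovers all the rows as soon as the number of pairs is a fixed multiple of the number of unknowns in a single row.

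Each ingredient has a history. Exponential localization for rough coefficients comes from numerical homogenization, in particular from Målqvist and Peterseim [9] and Owhadi [10]. Our shift by $h^2I$ corresponds to the relaxed basis functions of Chung, Efendiev, and Leung [11, Sec. 6]. Proposition 4 is a version of their decay estimate, which we prove in full by Widman's hole-filling device [12]. Fitting an inverse to reversed pairs is the backward matrix probing of Chiu and Demanet [13]. Proposition 5 is the sketch-and-solve argument of Sarlós [14], applied to the sparse approximate inverse problem [15]. Amsel et al. [16] use row-wise Gaussian least squares when the queried matrix is itself nearly sparse.

The closest works in strategy are those of Caiazzo, Maier, and Peterseim [17], who fit quasi-local stiffness matrices to coarse measurements by nonlinear optimization, and of Chen and Sanz-Alonso [18], who estimate precision matrices of Gaussian processes by local regression at a statistical rate. Our contribution is the observation that a single-grid combination of these ideas proves the theorem of [2], with fewer pairs than either [2] or [6].

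In summary, the data efficiency of elliptic PDE learning follows from the locality of the differential operator. As in [2], the data are exact and the algorithm chooses its inputs. We do not treat undiscretized samples of a fixed Gaussian process, and we do not claim that the exponent 3 is optimal. The complete proof follows.

---

# Supporting Information

## 1. Properties of the discretized solution operator

The argument is the same in every dimension, so let $\Omega\subset\mathbb R^d$ be any nonempty bounded open set. For $f\in L^2(\Omega)$, the function $u=\mathscr Ff\in H_0^1(\Omega)$ is defined by

$$\int_\Omega A\nabla u\cdot\nabla v=\int_\Omega fv\qquad\text{for all }v\in H_0^1(\Omega). \tag{3}$$

The operator $\mathscr F$ is nonzero, bounded, and self-adjoint. We use ellipticity in the form

$$|\xi|^2\le\Lambda\,A\xi\cdot\xi,\qquad |A\xi|^2\le\Lambda\,A\xi\cdot\xi,\qquad \xi\in\mathbb R^d. \tag{4}$$

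Functions on $\Omega$ are extended by zero, so that $H_0^1(\Omega)\subset H^1(\mathbb R^d)$. We let $\mathscr F$ act on $L^2(\mathbb R^d)$ by ignoring the values of $f$ outside $\Omega$, which does not change its norm. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^d)$, $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

For $h>0$ and $i\in\mathbb Z^d$, let $Q_i$ be the open grid cube of side $h$ centered at $hi$, and set $\phi_i=h^{-d/2}\mathbf 1_{Q_i}$. Vectors in $\mathbb R^n$ and $n\times n$ matrices are indexed by the $n\le(\operatorname{diam}\Omega/h+2)^d$ cubes that meet $\Omega$. The map $\Phi z=\sum_i z_i\phi_i$ is an isometry from $\mathbb R^n$ into $L^2(\mathbb R^d)$. The orthogonal projection $P=\Phi\Phi^*$ takes the mean over each of these cubes. Finally, define

$$M=\Phi^*\mathscr F\Phi+h^2I,\qquad \mathcal B_r=\{B\in\mathbb R^{n\times n}: B_{ij}=0\text{ whenever }|i-j|_\infty>r\}.$$

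Theorem 1 is the case $d=3$ of the next result, with the smallest permitted $r$.

**Theorem 2.** *Let $\epsilon>0$ be sufficiently small and let $r\ge6(d+6)\Lambda\log(1/\epsilon)$ be an integer. Then Algorithm 1 uses $N=32(2r+1)^d$ input-output pairs, and its output satisfies*

$$\|\mathscr F-\tilde{\mathscr F}\|_2\le\epsilon\|\mathscr F\|_2$$

*with probability at least $1-e^{-\log(1/\epsilon)^d}$.*

---

**Algorithm 1.** Recovering the solution operator from a sparse inverse.

**Input:** A black-box solver for Eq. (3), a tolerance $\epsilon$, and a radius $r$.

**Output:** An approximation $\tilde{\mathscr F}$ of $\mathscr F$.

1. Set $h=\epsilon^2$ and $N=32(2r+1)^d$.
2. Draw $X=[x_1,\dots,x_N]\in\mathbb R^{n\times N}$ with independent standard normal entries.
3. Query $u_k=\mathscr F(\Phi x_k)$ for $1\le k\le N$, and form $Y=[\Phi^*u_1,\dots,\Phi^*u_N]+h^2X$. Thus $Y=MX$.
4. Find $\tilde B\in\mathcal B_r$ minimizing $\|\tilde BY-X\|_{\rm F}$.
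5. Return $\tilde{\mathscr F}f=(\Phi\tilde B^{-1}\Phi^*f)|_\Omega$, or zero if $\tilde B$ is singular.

---

Section 1A shows that $M$ represents $\mathscr F$, and Section 1B shows that $M^{-1}$ is close to $\mathcal B_r$. Section 2 analyzes the least-squares fit, and Section 3 combines the three estimates.

**A. Reduction to a single grid.** The Poincaré inequality on a cube $Q$ of side $h$ states that every $v\in H^1(Q)$ with mean $\bar v$ satisfies $\|v-\bar v\|_Q\le(h/\pi)\|\nabla v\|_Q$. It follows from expanding $v$ in a cosine series. In particular, for $v\in H_0^1(\Omega)$,

$$\|v-Pv\|_{Q_i}\le h\|\nabla v\|_{Q_i} \tag{5}$$

on every cube, including those that cross $\partial\Omega$.

**Lemma 3** (Discretization error). *We have $\|\mathscr F-\Phi M\Phi^*\|_2\le2h\sqrt{\Lambda\|\mathscr F\|_2}+h^2$.*

*Proof.* Let $u=\mathscr Ff$. Taking $v=u$ in Eq. (3) gives $\|\nabla u\|^2\le\Lambda\langle f,u\rangle\le\Lambda\|\mathscr F\|_2\|f\|^2$. By Eq. (5), the operator $(I-P)\mathscr F$ has norm at most $h\sqrt{\Lambda\|\mathscr F\|_2}$, and so does its adjoint $\mathscr F(I-P)$. The claim follows from the identity

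$$\mathscr F-\Phi M\Phi^*=(I-P)\mathscr F+P\mathscr F(I-P)-h^2P.\qquad\square$$

**B. Off-diagonal decay of the inverse.** Since $\langle f,\mathscr Ff\rangle\ge0$, we have $z^\top Mz\ge h^2|z|^2$ for all $z$. Hence $M$ is invertible and $\|M^{-1}\|_2\le h^{-2}$.

**Proposition 4** (Exponential decay). *For every index $j$ and every integer $r\ge0$,*

$$\sum_{i:\,|i-j|_\infty>r}|(M^{-1})_{ij}|^2\le h^{-4}e^{-r/(3\Lambda)}.$$

*Proof.* Let $z$ be column $j$ of $M^{-1}$, and set $f=\Phi z$ and $u=\mathscr Ff$. Define the energy of a cube and the energy beyond distance $r$ by

$$E_i=\int_{Q_i}A\nabla u\cdot\nabla u+h^2z_i^2,\qquad T_r=\sum_{|i-j|_\infty>r}E_i.$$

By Eq. (3) with $v=u$, we have $T_0\le\sum_iE_i=z^\top Mz=z_j\le h^{-2}$.

Fix $i\ne j$. The equation $(Mz)_i=0$ says that $\langle u,\phi_i\rangle=-h^2z_i$. Therefore $\int_{Q_i}fu=-h^2z_i^2$, and

$$E_i=\int_{Q_i}(A\nabla u\cdot\nabla u-fu). \tag{6}$$

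The same equation and Eq. (5) give

$$\|u\|_{Q_i}^2=\|u-Pu\|_{Q_i}^2+\langle u,\phi_i\rangle^2\le h^2\|\nabla u\|_{Q_i}^2+h^4z_i^2.$$

Using Eq. (4) and $\|f\|_{Q_i}=|z_i|$, we obtain

$$\|u\|_{Q_i}^2\le\Lambda h^2E_i,\qquad\|A\nabla u\|_{Q_i}^2\le\Lambda E_i,\qquad\|f\|_{Q_i}^2\le h^{-2}E_i. \tag{7}$$

For $r\ge1$, consider the Lipschitz cutoff

$$\eta(x)=\min\{1,\max\{0,\ |x/h-j|_\infty-r+\tfrac12\}\}.$$

It vanishes on the cubes with $|i-j|_\infty<r$, equals one on those with $|i-j|_\infty>r$, and satisfies $|\nabla\eta|\le1/h$. Take $v=\eta u\in H_0^1(\Omega)$ in Eq. (3). The inner cubes contribute nothing, and by Eq. (6) the outer cubes contribute $T_r$. Hence

$$T_r=\sum_{|i-j|_\infty=r}\int_{Q_i}\big(\eta fu-u\,A\nabla u\cdot\nabla\eta-\eta\,A\nabla u\cdot\nabla u\big).$$

We drop the last term, which is nonpositive, and apply the Cauchy–Schwarz inequality and Eq. (7):

$$T_r\le\sum_{|i-j|_\infty=r}\|u\|_{Q_i}\big(\|f\|_{Q_i}+h^{-1}\|A\nabla u\|_{Q_i}\big)\le2\Lambda\sum_{|i-j|_\infty=r}E_i=2\Lambda(T_{r-1}-T_r).$$

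Thus $T_r\le\frac{2\Lambda}{2\Lambda+1}T_{r-1}\le e^{-1/(3\Lambda)}T_{r-1}$, and so $T_r\le h^{-2}e^{-r/(3\Lambda)}$. Since $z_i^2\le h^{-2}E_i$, the proposition follows. $\square$

## 2. Recovery of a sparse inverse from matrix-vector products

We need one fact about random matrices [19, Thm. II.13]. If $Z$ is a $k\times N$ matrix of independent standard normal entries, with $k\le N$, and if $t>0$, then

$$\sqrt N-\sqrt k-t\le\sigma_k(Z)\le\sigma_1(Z)\le\sqrt N+\sqrt k+t \tag{8}$$

with probability at least $1-2e^{-t^2/2}$. Here $\sigma_1\ge\dots\ge\sigma_k$ are the singular values.

**Proposition 5** (Near-optimality of the fit). *Let $m=(2r+1)^d$. With probability at least $1-2ne^{-m}$, every minimizer $\tilde B$ in Algorithm 1 satisfies*

$$\|\tilde BM-I\|_{\rm F}\le3\|BM-I\|_{\rm F}\qquad\text{for all }B\in\mathcal B_r.$$

*Proof.* Let $W_i$ be the span of row $i$ of $I$ and the rows $j$ of $M$ with $|i-j|_\infty\le r$. This space contains row $i$ of $BM-I$ for every $B\in\mathcal B_r$. It does not depend on $X$, and its dimension is $k\le m+1\le N/16$.

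If the rows of $U$ form an orthonormal basis of $W_i$, then $UX$ is a $k\times N$ standard Gaussian matrix. By Eq. (8) with $t=\sqrt N/4$,

$$\tfrac12\sqrt N\,|w|\le|wX|\le\tfrac32\sqrt N\,|w|\qquad\text{for all }w\in W_i,$$

except with probability at most $2e^{-N/32}=2e^{-m}$. By a union bound, this holds for all $i$ with probability at least $1-2ne^{-m}$. On that event, summing squares over the rows gives

$$\tfrac12\sqrt N\,\|\tilde BM-I\|_{\rm F}\le\|(\tilde BM-I)X\|_{\rm F}\le\|(BM-I)X\|_{\rm F}\le\tfrac32\sqrt N\,\|BM-I\|_{\rm F}.$$

The middle inequality is the minimality of $\tilde B$, because $(BM-I)X=BY-X$. $\square$

## 3. Recovery of the solution operator

**A. Global error and probability of failure.** Below, $C$ denotes constants that depend only on $\Omega$, $\Lambda$, and $\|\mathscr F\|_2$.

*Proof of Theorem 2.* Since $h=\epsilon^2$, we have $n\le C\epsilon^{-2d}$ and $\|M\|_2\le C$. Let $B\in\mathcal B_r$ agree with $M^{-1}$ on the entries with $|i-j|_\infty\le r$. Summing Proposition 4 over the columns yields

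$$\|BM-I\|_{\rm F}\le\|M\|_2\|B-M^{-1}\|_{\rm F}\le C\sqrt n\,h^{-2}e^{-r/(6\Lambda)}\le C\epsilon^{-d}\epsilon^{-4}\epsilon^{d+6}=C\epsilon^2.$$

On the event of Proposition 5, the residual $R=I-\tilde BM$ therefore satisfies $\|R\|_2\le C\epsilon^2\le1/2$ for small $\epsilon$. Then $\tilde B=(I-R)M^{-1}$ is invertible, and

$$\|\tilde B^{-1}-M\|_2=\|MR(I-R)^{-1}\|_2\le2\|M\|_2\|R\|_2\le C\epsilon^2.$$

The map $\Phi$ is an isometry, and restriction to $\Omega$ does not increase norms. Hence Lemma 3 gives, for small $\epsilon$,

$$\|\mathscr F-\tilde{\mathscr F}\|_2\le\|\mathscr F-\Phi M\Phi^*\|_2+\|M-\tilde B^{-1}\|_2\le C\epsilon^2\le\epsilon\|\mathscr F\|_2.$$

Finally, let $\ell=\log(1/\epsilon)\ge1$. For small $\epsilon$ we have $2n\le e^{(2d+1)\ell}$, while $m\ge r^d\ge(2d+2)\ell^d$. The probability of failure is thus at most $2ne^{-m}\le e^{-\ell^d}$. $\square$

**B. Variants.** The following extensions are not needed for Theorem 1.

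**Remark 6** (Prescribed covariance kernels). Suppose that the forcing terms are the cell averages $Pg_k$ of independent samples $g_k$ of a given centered Gaussian process. Assume that the covariance matrix $\Sigma$ of $x_k=\Phi^*g_k$ is invertible, with condition number $\kappa$. Then $X=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. Applying Eq. (8) to the spaces $W_i\Sigma^{1/2}$ proves Proposition 5 with $3\sqrt\kappa$ in place of $3$. Increasing $r$ by $\lceil3\Lambda\log\kappa\rceil$ cancels the extra factor. The conclusion of Theorem 2 therefore holds with

$$N=\mathcal O\big([\log(1/\epsilon)+\log\kappa]^d\big).$$

This is still $\mathcal O(\log(1/\epsilon)^d)$ whenever $\kappa$ grows at most polynomially in $1/h$.

**Remark 7** (Unknown ellipticity constant). The choice $r=\lceil\log(1/\epsilon)\log\log(1/\epsilon)\rceil$ satisfies the hypothesis of Theorem 2 for all small $\epsilon$, whatever the value of $\Lambda$. The algorithm then uses no information about $A$. For $d=3$ it needs $\mathcal O(\log(1/\epsilon)^3[\log\log(1/\epsilon)]^3)$ pairs, which is still below Eq. (2).

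**Remark 8** (Nonsymmetric coefficients). Apart from Eq. (4), symmetry was used only to bound $\mathscr F(I-P)$ in Lemma 3. If $A$ is bounded and uniformly coercive but not symmetric, then both $A$ and $A^\top$ satisfy Eq. (4) for some $\Lambda$. The adjoint $\mathscr F^*$ is the solution operator for $A^\top$, so $\|\mathscr F(I-P)\|_2=\|(I-P)\mathscr F^*\|_2$ obeys the same bound as before. Theorem 2 thus holds for such $A$, although Algorithm 1 never queries $\mathscr F^*$. See [20, 21] for other work on recovery from forward queries alone.
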